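# Byzantine-Resilient Non-Convex SGD Cannot Beat a Random Committee

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the parallel time needed to find an $\varepsilon$-approximate local minimum of a high-dimensional non-convex function, using stochastic gradients from $m$ workers of which an $\alpha$-fraction are Byzantine. For bounded noise and smooth sample losses, the answer is $\widetilde\Theta\big((\alpha+\frac1m)\varepsilon^{-3.5}\big)$ whenever $\alpha\le0.49$ and $\alpha+\frac1m\ge\varepsilon^{1.5}$.

The main result is the lower bound, which holds for every algorithm, even under additive Gaussian noise. Up to logarithms, no defense is faster than listening to a random committee of about $1/\alpha$ workers. The proof introduces a steganographic attack. Byzantine workers hide messages in gradients that look honest, and the objective reads these messages off the iterate. We also find a sharp threshold for how often Byzantine identities may change before dimension-free rates become impossible.

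## 1 Introduction

The reason to distribute stochastic optimization is speed: $m$ workers should finish $m$ times sooner than one. A basic question is how much of this speedup survives when an $\alpha$-fraction of the workers are *Byzantine*, meaning that they collude and send arbitrary vectors.

For convex objectives with bounded noise, the sequential running time is multiplied by $\alpha^2+\frac1m$, and this is tight [1, 21]. So $\sqrt m$ Byzantine workers cost nothing. Allen-Zhu, Ebrahimian, Li and Alistarh [2] obtained the same factor for non-convex objectives on $\mathbb R^d$. Their algorithm `SafeguardSGD` finds an approximate local minimum, namely a point with

$$\|\nabla f(x)\|\le\varepsilon\quad\text{and}\quad\nabla^2f(x)\succeq-\sqrt\varepsilon\,\mathbf I,\tag{1.1}$$

in $\widetilde O\big((\alpha^2+\frac1m)\,d\,\varepsilon^{-4}\big)$ iterations.

The factor $d$ is costly when the dimension far exceeds the number of workers. If the sample losses are smooth, a single honest worker needs only $\widetilde O(\varepsilon^{-3.5})$ gradients [13]. One would hope that a better filter gives linear speedup over this dimension-free rate.

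**The price of resilience for local minima.** We show that no such filter exists. Let $\Delta$ bound $f(x_0)-\min f$. Once $d$ exceeds a fixed polynomial in the other parameters, every algorithm needs

$$T=\widetilde\Omega\Big(\big(\alpha+\tfrac1m\big)\frac{\Delta}{\varepsilon^{3.5}}\Big)\qquad\text{parallel iterations.}$$

We match this up to logarithmic factors and an additive $\widetilde O(\Delta/\varepsilon^2)$.

- The right factor is $\alpha$, rather than $\alpha^2$. With $\sqrt m$ Byzantine workers the speedup is at most $\widetilde O(\sqrt m)$. With any constant fraction it is at most polylogarithmic.
- An optimal defense does not inspect the workers at all. It relies on small random committees being entirely honest.
- Stable identities are necessary, as suggested in [2]. Suppose the Byzantine set changes every $W$ iterations. Then, for $\alpha\ge\varepsilon^{1.5}$, the complexity jumps from polylogarithmic to polynomial in $d$ as $W$ falls below $\widetilde\Theta(\alpha/\varepsilon^2)$.

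**Comparison with prior bounds.** The convex lower bounds [1, 21] come from a single mean estimation problem, and give only an $\varepsilon^{-2}$ dependence here. Karimireddy et al. [15] prove a lower bound for algorithms that ignore worker identities. Shi et al. [18] prove a multiplicative Byzantine cost for stationary points, for methods that see the workers only through a worst-case robust aggregator. Yin et al. [22] introduced attacks at saddle points and studied them through an inexact gradient oracle. Dorfman et al. [10] give algorithms that find stationary points when identities change.

To our knowledge, ours is the first lower bound showing that a fixed Byzantine minority multiplies the whole cost of finding a local minimum, with no restriction on the algorithm.

**Our attack and techniques.** Near a saddle point with escape direction $u$, a random point has correlation about $1/\sqrt d$ with $u$. Escaping means amplifying this correlation. In our instance, one doubling requires pooling about $\varepsilon^{-2}$ stochastic gradients.

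An adversary could bias its gradients against $u$, but this risks exposure once $u$ is found. Our adversary has to survive $\varepsilon^{-1.5}$ consecutive saddles. So, unlike the attack of [6], it adds no detectable bias. Each Byzantine worker uses as its noise a Gaussian *codeword* that encodes a sketch of the honest gradients of that iteration. A point that pools many workers is correlated with such a codeword. The objective, which is fixed in advance, contains a tiny term that recognizes the codeword and cancels the correlation that was gained.

The main difficulty is to keep this cancellation from revealing who is Byzantine. We make it depend only on *how many* workers were pooled.

Several ingredients have precedents. Hidden chains come from [4, 5, 8], chains of saddles from [11], and bounds on the growth of a hidden correlation from [19]. Our union bound over short descriptions follows [12]. Hiding a message in a sample of a prescribed distribution is classical steganography [7]. Objectives that decode information from the iterate appear in generalization lower bounds [17]. Our upper bound is assembled from known components [3, 9, 14, 20].

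## 2 Statement of Our Theoretical Result

We use the normalization of [2]. The function $f\colon\mathbb R^d\to\mathbb R$ has $1$-Lipschitz gradient and $1$-Lipschitz Hessian, and $f(0)-\min f\le\Delta$. An unknown set $\mathsf{bad}\subset[m]$ of $\alpha m$ workers is Byzantine, where $\alpha m$ is an integer.

**Assumption 2.1.** *In iteration $t$, the master sends a point $x_{t,i}$ to each worker $i$ and receives a vector $\nabla_{t,i}$.*

- *If $i\notin\mathsf{bad}$, then $\nabla_{t,i}=\nabla f_s(x_{t,i})$ for a fresh sample $s$. Here $\mathbb E\,\nabla f_s(x)=\nabla f(x)$ and $\|\nabla f_s(x)-\nabla f(x)\|\le1$ for all $x$, and $\nabla f_s$ is $1$-Lipschitz.*
- *If $i\in\mathsf{bad}$, then $\nabla_{t,i}$ is arbitrary. It may depend on $f$, and on all queries and honest replies up to and including iteration $t$.*

Compared with [2], we require smooth samples and allow different queries to different workers. Both changes only strengthen a lower bound.

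### 2.1 Our Theorems and Algorithm

Below, $c$ and $C$ are sufficiently small and sufficiently large absolute constants.

**Theorem 2.2** (main). *Let $\alpha\in[0,1)$, $\varepsilon\le c$ and $\Delta\ge C\varepsilon^{1.5}$. Put $\Gamma=m(2+\Delta)/\varepsilon$, and let $d\ge\Gamma^C$. Consider any randomized algorithm that runs for at most*

$$c\,\Big(\frac{\alpha}{\log\Gamma}+\frac1m\Big)\frac{\Delta}{\varepsilon^{3.5}}$$

*iterations. There are an objective, a set $\mathsf{bad}$ and an attack for which its output satisfies (1.1) with probability at most $0.01$. The sample losses are $f_s(x)=f(x)+\langle s,x\rangle$, where $s\sim\mathcal N(0,\mathbf I/(4d))$ is conditioned on $\|s\|\le1$.*

This is consistent with [2], whose upper bound contains the factor $d$. Theorem 2.2 shows that their speedup cannot be kept at a dimension-free rate of $\varepsilon^{-3.5}$.

The matching algorithm is below. Its two subroutines are defined in Appendix B.

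---
**Algorithm 1** `CommitteeSGD`

1. Draw $b=\max\{1,\min\{m,\lfloor 1/(4\alpha)\rfloor\}\}$ workers at random and ignore all others. Set $x\leftarrow0$.
2. Set $x\leftarrow\texttt{Descend}(x)$, which reaches a point with small gradient.
3. Run $\texttt{Search}(x)$ logarithmically many times to look for negative curvature.
4. If no run returns a direction, output $x$.
5. Otherwise take a returned unit vector $v$. Set $x\leftarrow x\pm\frac{\sqrt\varepsilon}{8}v$, with sign opposite to an estimate of $\langle\nabla f(x),v\rangle$, and go to Line 2.
---

**Theorem 2.3.** *Let $\alpha\le0.49$, $\varepsilon\le1$ and $\Delta\ge\varepsilon^{1.5}$. By repeating Algorithm 1 and testing its outputs, one finds a point satisfying (1.1), with probability at least $1-p$, in*

$$\widetilde O\Big(\big(\alpha+\tfrac1m\big)\frac{\Delta}{\varepsilon^{3.5}}+\frac{\Delta}{\varepsilon^2}\Big)$$

*iterations. Only one point is queried per iteration, and $\widetilde O$ hides powers of $\log(d(2+\Delta)/(\varepsilon p))$.*

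**Changing identities.** Now let the adversary choose a new set $\mathsf{bad}$ after every $W$ iterations.

**Theorem 2.4.** *Let $\frac1m\le\alpha\le0.49$, $\varepsilon\le c$ and $\Delta\ge C\varepsilon^{1.5}$.*

*(a) If $W\le c\alpha/(\varepsilon^2\log d)$ and $m,1/\varepsilon\le d^c$, then every algorithm that runs for at most $d^c$ iterations succeeds with probability at most $0.01$ on some instance.*

*(b) There is $W_0=\widetilde O(\alpha\varepsilon^{-2}+\varepsilon^{-1/2})$ such that, if $W\ge W_0$, then $\widetilde O(\Delta\varepsilon^{-4})$ iterations suffice with probability at least $1-p$.*

## 3 Warmup: An Oracle That Erases Progress

We first analyze an idealized oracle that changes its gradients over time and has no Byzantine workers. Section 4 emulates it with a fixed objective.

We work in rescaled units, with $K\ge2$ saddles of constant size and noise level $\sigma\ge1$. Set

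$$n=mK\lceil\sigma^2\rceil,\qquad r=\min\Big\{m,\Big\lceil\frac{3\log(10n)}{\alpha}\Big\rceil\Big\},\qquad\tau=\Big\lceil\frac{\sigma^2}{10^4r}\Big\rceil,\qquad T=K\tau,$$

$$\kappa=\frac1{100n},\qquad a=d^{-0.18},\qquad\bar\theta=d^{-0.49},\qquad\eta=d^{-0.495}.$$

If $\alpha=0$, then $r=m$. *Phase $k$* is the set of iterations $I_k=\{(k-1)\tau+1,\dots,k\tau\}$. There are at most $n$ queries in total.

We write $X\lesssim Y$ for $X\le(n\log d)^{O(1)}Y$. We assume that $d$ is at least a large enough constant power of $n$ that every such hidden factor is at most $d^{0.001}$.

We fix the algorithm's random seed, let it run for $T-1$ iterations, and treat its output as the query $x_{T,1}$.

**A chain of saddles.** Draw $v_1,\dots,v_K$ independently from $\mathcal N(0,\mathbf I/d)$, and let $u_1,\dots,u_K$ be their Gram–Schmidt orthonormalization. Write $y_k=\langle u_k,x\rangle$. Let $P_k$ be the projection onto the orthogonal complement of $u_1,\dots,u_{k-1}$.

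**Lemma 3.1** (chain). *For every $K\ge1$, there are a smooth function $f_0$, smooth gates $G_k\colon\mathbb R^d\to[0,2]$ and a radius $R_0=O(\sqrt K)$ with the following properties.*

*(a) $f_0(0)-\min f_0=O(K)$. The second and third derivatives of $f_0$, and the first three of each $G_k$, have operator norm $O(1)$.*

*(b) $G_k(x)=0$ if $\|P_kx\|^2\ge8$ or $\|x\|\ge R_0$.*

*(c) $\nabla f_0(x)=\mu(x)x+\sum_l\lambda^0_l(x)u_l$, with coefficients of size $O(\sqrt K)$. If $\|x\|\ge R_0$, then $\mu=1$ and every $\lambda_l^0=0$. If $|y_l|\le1$ for all $l\ge k$, then $\lambda^0_k=-G_k(x)y_k$, and $\lambda^0_l=0$ for $l>k$.*

*(d) If $|y_K|\le1$ or $\|x\|\ge R_0$, then $\|\nabla f_0(x)\|>\frac14$ or $\lambda_{\min}(\nabla^2f_0(x))\le-1$.*

The proof is in Appendix A.

**The oracle.** Fix a smooth function $S\colon\mathbb R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. For $\theta\in\mathbb R^m$ and vectors $w=(w_1,\dots,w_m)$, define

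$$Q(z;w)=S\Big(\frac1r\sum_{i=1}^mS\big(\langle w_i,z\rangle/\kappa\big)\Big),\qquad D(z;\theta,w)=Q(z;w)\sum_{i=1}^m\theta_i\langle w_i,z\rangle .$$

The *quorum* $Q$ detects whether $z$ pools many of the $w_i$:

- If $Q>0$, then more than $r$ indices have $|\langle w_i,z\rangle|>\kappa$.
- If $Q<1$, then fewer than $2r$ indices have $|\langle w_i,z\rangle|\ge2\kappa$.

Let $[\,\cdot\,]_\beta$ denote clipping to $[-\beta,\beta]$, followed by rounding toward zero to a multiple of $d^{-2}$.

**Definition 3.2** (erasing oracle). *Let the $\xi_{t,i}\sim\mathcal N(0,\mathbf I/d)$ be independent. On a query $x=x_{t,i}$ with $t\in I_k$, compute for each $l\in[K]$*

$$h_{l,t}(x)=\sum_{t'\in I_l,\ t'<t}D(P_lx;\theta_{t'},\xi_{t'}),\qquad\lambda_l=\lambda^0_l(x)+G_l(x)\cos(y_l/a)\,h_{l,t}(x).$$

*Here $\theta_{t'}=(\theta_{t',j})_{j\in[m]}$ and $\xi_{t'}=(\xi_{t',j})_{j\in[m]}$. Set $\theta_{t,i}=[\lambda_k/\sigma]_{\bar\theta}$, and reply*

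$$\nabla_{t,i}=\bar\nabla_{t,i}+\sigma\xi_{t,i},\qquad\text{where}\quad\bar\nabla_{t,i}=[\mu(x)]_d\,x+\sum_{l<k}[\lambda_l]_d\,u_l+\sigma\theta_{t,i}v_k.\tag{3.1}$$

Thus $\theta_{t,i}$ measures how much of the currently hidden direction a reply contains.

### 3.1 Core Technical Lemma 1: Linear Response

The first lemma says that a query's correlation with a hidden direction is determined by its correlations with past noise. This holds however nonlinear the algorithm is.

**Lemma 3.3.** *With probability $1-O(1/d)$, the following hold.*

*(a) $\|u_l-v_l\|\lesssim d^{-1/2}$ and $\|\xi_{t,i}\|_\infty\lesssim d^{-1/2}$ for all $l,t,i$. Also, $\sum_{t,i}\langle\xi_{t,i},z\rangle^2\le2\|z\|^2$ for all $z$.*

*(b) For every query $x=x_{t,i}$ with $t\in I_k$, and every $l\ge k$,*

$$\Big|\,y_l-\sum_{t'\in I_l,\ t'<t}\ \sum_{j=1}^m\theta_{t',j}\langle\xi_{t',j},P_lx\rangle\Big|\le\eta\,\|P_lx\|.$$

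*Proof.* By Gaussian concentration, all coordinates of the $v_l$ and $\xi_{t,i}$ have magnitude $\lesssim d^{-1/2}$. Likewise, their Gram matrix differs entrywise from the identity by $\lesssim d^{-1/2}$. This gives (a).

For (b), call the list of all rounded coefficients in (3.1) the *script* of the execution. There are at most $(2d^3+1)^{n(K+1)}$ scripts. Fix one, and run the algorithm against the replies (3.1) with these fixed coefficients.

Fix $t,i,l$, and let $(t',j)$ range over the pairs in the displayed sum. In this run, $P_lx_{t,i}$ is a function of $v_1,\dots,v_{l-1}$, the noise of the phases before $l$, and the vectors $\xi_{t',j}+\theta_{t',j}v_l$. The vector

$$w=v_l-\sum_{t',j}\theta_{t',j}\,\xi_{t',j}$$

is jointly Gaussian with all of these and uncorrelated with each. It is therefore independent of them. Its covariance is at most $2\mathbf I/d$. Hence $|\langle w,P_lx\rangle|\le\beta\|P_lx\|$, except with probability $2e^{-d\beta^2/4}$.

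Some $\beta\lesssim d^{-1/2}$ permits a union bound over all scripts and all $t,i,l$. The actual execution coincides with the run for its own script, so the bound applies to it. Finally, $y_l=\langle u_l,P_lx\rangle$, and (a) lets us replace $v_l$ by $u_l$. □

### 3.2 Core Technical Lemma 2: No Amplification

The oracle cancels the contribution of every iteration that has a quorum. The remaining iterations contribute too few gradients to amplify anything.

**Lemma 3.4.** *On the event of Lemma 3.3, every query $x=x_{t,i}$ with $t\in I_k$ satisfies:*

*(a) $\|x\|\ge R_0$, or $|y_l|\lesssim\bar\theta$ for all $l\ge k$;*

*(b) $\big\|\bar\nabla_{t,i}-\mu(x)x-\sum_l\lambda_lu_l\big\|\le d^{-0.9}$.*

*Proof.* Part (a) follows from Lemma 3.3, since clipping ensures that $\theta^\star:=\max_{t,i}|\theta_{t,i}|\le\bar\theta$. For (b), we must show that clipping never takes effect.

If $\|x\|\ge R_0$, then every $\lambda_l$ vanishes and $\bar\nabla_{t,i}=x$. Otherwise, (a) and Lemma 3.1(c) give $\lambda_l=0$ for $l>k$, and

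$$\lambda_k=-G_k(x)\big(y_k-\cos(y_k/a)\,h_{k,t}(x)\big).$$

Suppose $G_k(x)\ne0$, so that $z=P_kx$ has $\|z\|^2\le8$. Replacing the cosine by $1$ changes the bracket by $\lesssim(\bar\theta/a)^2\bar\theta$, which is at most $\eta$. By Lemma 3.3(b),

$$|\lambda_k|\le2\Big(4\eta+\theta^\star\sum_{t',j}|\langle\xi_{t',j},z\rangle|\Big),\tag{3.2}$$

where the sum covers the iterations $t'<t$ of phase $k$ with $Q(z;\xi_{t'})<1$.

At most $2r(\tau-1)$ terms of this sum have size $2\kappa$ or more. The squares of all the terms add up to at most $16$. By Cauchy–Schwarz, the sum is at most

$$4\sqrt{2r(\tau-1)}+2\kappa n\le0.08\,\sigma.\tag{3.3}$$

So every query has $|\lambda_k|/\sigma\le8\eta+0.16\,\theta^\star$. Maximizing over queries gives $\theta^\star\le10\eta$, and hence $|\lambda_k|/\sigma\le10\eta<\bar\theta$. The other coefficients are $O(\sqrt K)$, so nothing is clipped.

The only errors left in (b) come from rounding and from using $v_k$ in place of $u_k$. Together they are $\lesssim d^{-2}+\bar\theta d^{-1/2}$. □

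By Lemmas 3.4(a) and 3.1(d), the algorithm fails against the erasing oracle.

## 4 From Warmup to Final Theorem with a Fixed Objective

The function $h_{k,t}$ depends on noise that is drawn after the objective is fixed. We therefore build every possible version of it into the objective, and let the Byzantine workers activate the right one.

**Sketches.** Let $J=\lceil d^{0.9}\rceil$. To sketch $\xi\in\mathbb R^d$, draw coordinates $j_1,\dots,j_J$ independently and uniformly, and form

$$\tilde\xi=\frac dJ\sum_{q=1}^J\big[\langle\xi,\mathbf e_{j_q}\rangle\big]_1\,\mathbf e_{j_q}.$$

If $\|\tilde\xi\|>d^{0.06}$, replace it by $0$. There are at most $(d(2d^2+1))^J$ possible sketches.

**The codebook.** A *message* $M$ consists of a set $E\subseteq[m]$, a vector $\theta^M\in(d^{-2}\mathbb Z\cap[-\bar\theta,\bar\theta])^m$, and a sketch for each $i\notin E$. For every $t\in[T]$, every $M$ and every $i\in E$, draw an independent *codeword* $c_{t,M,i}\sim\mathcal N(0,\mathbf I/d)$. The logarithm of the number of codewords is $\lesssim d^{0.9}$.

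Let $w^{t,M}_i$ be the codeword $c_{t,M,i}$ if $i\in E$, and the $i$-th sketch otherwise.

**The objective.** Define the *triggers* and *decoders*

$$\psi_{t,M}(z)=S\Big(2\sum_{i\in E}S\big(2\langle c_{t,M,i},z\rangle/\kappa\big)\Big),\qquad H_k(z)=\sum_{t\in I_k}\sum_M\psi_{t,M}(z)\,D(z;\theta^M,w^{t,M}).$$

A trigger equals $1$ if one of its codewords has $|\langle c,z\rangle|\ge\kappa$. It equals $0$ if all of them have $|\langle c,z\rangle|\le\kappa/2$. The hard objective is

$$f(x)=f_0(x)+\sum_{k=1}^Ka\sin(y_k/a)\,G_k(x)\,H_k(P_kx).\tag{4.1}$$

It depends only on the $v_k$ and the codebook.

**Lemma 4.1** (smoothness). *With probability $1-O(1/d)$ over the codebook, $f-f_0$ and its first three derivatives have norm at most $0.1$ everywhere, and for all $x$,*

$$\Big\|\nabla f(x)-\nabla f_0(x)-\sum_kG_k(x)\cos(y_k/a)H_k(P_kx)\,u_k\Big\|\lesssim d^{-0.55}.\tag{4.2}$$

*Proof.* By concentration and a union bound, all codewords have squared norm at most $2$, and distinct codewords have inner products of magnitude $\lesssim d^{-0.05}$. The latter is at most $\kappa^2/72$.

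Let $\|z\|\le3$, and suppose that $q$ codewords have $|\langle c,z\rangle|\ge\kappa/2$. Summing them with suitable signs gives

$$q\kappa/2\le3\sqrt{2q+q^2\kappa^2/72},\qquad\text{so}\qquad q\le144/\kappa^2.$$

Thus all but $144/\kappa^2$ terms of $H_k$ vanish in a neighborhood of $z$. Every $w_i^{t,M}$ has norm at most $d^{0.06}$. So for $0\le p\le3$, the $p$-th derivative of $H_k$ at $z$ has norm

$$\lesssim\bar\theta\,d^{0.06(p+1)}=d^{-0.43+0.06p}.$$

By Lemma 3.1(b), only such $z$ matter in (4.1). The $p$-th derivative of $a\sin(y_k/a)$ has norm at most $a^{1-p}$. By the product rule, the $p$-th derivative of $f-f_0$ has norm $\lesssim d^{-0.61+0.18p}\le d^{-0.07}$.

The vector in (4.2) equals $\sum_ka\sin(y_k/a)\nabla\big(G_k(x)H_k(P_kx)\big)$. Its norm is $\lesssim a\,d^{-0.37}=d^{-0.55}$. □

**The attack.** Choose $\mathsf{bad}$ uniformly among the sets of size $\alpha m$. In iteration $t$, the adversary proceeds as follows.

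1. It computes $\theta_{t,i}$ and $\bar\nabla_{t,i}$ for all workers, as in Definition 3.2.
2. For each honest $i$, it sets $\xi_{t,i}=(\nabla_{t,i}-\bar\nabla_{t,i})/\sigma$ and sketches this vector.
3. It forms the message $M_t$ from $E=\mathsf{bad}$, the vector $\theta_t$ and these sketches.
4. For each $i\in\mathsf{bad}$, it sets $\xi_{t,i}=c_{t,M_t,i}$ and sends $\bar\nabla_{t,i}+\sigma\xi_{t,i}$.

We compare two experiments that use this attack. They differ only in the honest replies:

- In the *real* experiment, an honest reply is $\nabla f(x_{t,i})+\sigma\xi$, with $\xi\sim\mathcal N(0,\mathbf I/d)$ conditioned on $\|\xi\|\le2$.
- In the *ideal* experiment, it is $\bar\nabla_{t,i}+\sigma\xi$, with $\xi\sim\mathcal N(0,\mathbf I/d)$.

**Lemma 4.2** (emulation). *In the ideal experiment, the algorithm interacts with exactly the erasing oracle. With probability at least $0.998$, the events of Lemmas 3.3 and 4.1 hold and every query satisfies*

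$$\|\nabla f(x_{t,i})-\bar\nabla_{t,i}\|\le d^{-0.54}.$$

*Proof.* The message $M_t$ is determined before any codeword with index $t$ is read. So, whatever $M_t$ is, the codewords it selects are fresh Gaussians. Hence all the $\xi_{t,i}$ are i.i.d., and they are independent of the $v_k$, of $\mathsf{bad}$, and of the coordinates sampled for sketching. This proves the first claim. It also shows that the $v_k$, the noise and the queries are jointly independent of $\mathsf{bad}$ and of those coordinates.

Consider a query $x=x_{t,i}$ and any $l$ with $G_l(x)\ne0$. Put $z=P_lx$, so that $\|z\|\le3$. We establish three facts for all such pairs at once.

*Unread codewords trigger nothing.* Given the execution before iteration $t$, the unread codewords are still i.i.d. Gaussian. With probability $1-O(1/d)$, they all have $|\langle c,z\rangle|\lesssim d^{-0.05}$, which is below $\kappa/2$. So only the terms $(t',M_{t'})$ with $t'<t$ contribute to $H_l(z)$.

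*Sketches are accurate.* Fix the $v_k$ and the noise, satisfying Lemma 3.3(a). Before its possible replacement by $0$, a sketch $\tilde\xi$ of $\xi$ obeys

$$\mathbb E\|\tilde\xi\|^2\le4d^{0.1},\qquad|\mathbb E\langle\tilde\xi-\xi,z\rangle|\le3d^{-1.5},\qquad\operatorname{Var}\langle\tilde\xi,z\rangle\le\frac dJ\|\xi\|_\infty^2\|z\|^2\lesssim d^{-0.9}.$$

Apply Markov's and Chebyshev's inequalities. Outside an event of probability $\lesssim d^{-0.02}$, no sketch is replaced and every $|\langle\tilde\xi-\xi,z\rangle|$ is at most $d^{-0.4}$. It follows that

$$\big|D(z;\theta_{t'},w^{t',M_{t'}})-D(z;\theta_{t'},\xi_{t'})\big|\lesssim\bar\theta\,d^{-0.4}=d^{-0.89}.$$

*Every quorum contains a Byzantine worker.* Suppose $Q(z;\xi_{t'})>0$ for some $t'\in I_l$ with $t'<t$. Then more than $r$ workers $j$ have $|\langle\xi_{t',j},z\rangle|>\kappa$, and in particular $r<m$. This set of workers is independent of $\mathsf{bad}$. It therefore misses $\mathsf{bad}$ with probability at most $(1-\alpha)^r\le(10n)^{-3}$. There are at most $n^2$ pairs of a query and an earlier iteration. So with probability at least $0.999$, we have $\psi_{t',M_{t'}}(z)=1$ whenever $D(z;\theta_{t'},\xi_{t'})\ne0$.

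Together these facts give $|H_l(P_lx)-h_{l,t}(x)|\lesssim d^{-0.89}$. Now combine (4.2) with Lemma 3.4(b). □

*Proof of Theorem 2.2.* Two Gaussians with covariance $\sigma^2\mathbf I/d$, whose means are within $d^{-0.54}$, have total variation distance at most $d^{-0.04}$. Conditioning on $\|\xi\|\le2$ adds $e^{-\Omega(d)}$.

Run the two experiments with the same objective, the same set $\mathsf{bad}$ and the same sketch coordinates. Couple each honest reply optimally for as long as the executions agree. With probability at least $0.997$, they agree throughout and the event of Lemma 4.2 holds. By Lemmas 3.4(a), 3.1(d) and 4.1, the output $x$ then satisfies

$$\|\nabla f(x)\|>\tfrac18\qquad\text{or}\qquad\lambda_{\min}(\nabla^2f(x))<-\tfrac12.\tag{4.3}$$

This holds for each seed of the algorithm, and hence on average over seeds. So we can fix $\mathsf{bad}$, the $v_k$ and a codebook satisfying Lemma 4.1 such that (4.3) holds with probability at least $0.99$.

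It remains to rescale. Let $C_1\ge2$ be an absolute constant that bounds the second and third derivatives of $f$, as well as $(f(0)-\min f)/K$. Put

$$\ell=3C_1\sqrt\varepsilon\le1,\qquad\hat f(x)=\frac{\ell^3}{C_1}f(x/\ell),\qquad K=\Big\lfloor\frac{\Delta}{\ell^3}\Big\rfloor,\qquad\sigma=\frac{C_1}{2\ell^2}.$$

Then $\hat f$ has $1$-Lipschitz gradient and Hessian, and its initial gap is at most $\Delta$. Its gradient noise is $\xi/2$. By (4.3), the output violates (1.1) for $\hat f$.

Since $n\le\Gamma^{O(1)}$, our assumption on $d$ holds. The number of iterations ruled out is

$$K\tau-1\ge\frac{K\sigma^2}{2\cdot10^4\,r}=\Omega\Big(\Big(\frac{\alpha}{\log\Gamma}+\frac1m\Big)\frac{\Delta}{\varepsilon^{3.5}}\Big).\qquad\blacksquare$$

*Remark* 4.3. For the random instance above, the master's entire view is within total variation distance $0.003$ of a view that is independent of $\mathsf{bad}$. This is why keeping a history of each worker does not help.

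## 5 Node ID Relabeling

We now prove Theorem 2.4(a). Part (b) is proved in Appendix B.

When identities change quickly, even a small committee cannot stay honest long enough to amplify the correlation, so one saddle suffices. Take $K=1$, with a single phase of $T=\lfloor d^c\rfloor+1$ iterations, and rescale as above. Let $n=mT\lceil\sigma^2\rceil\le d^{O(c)}$ and $r=\lceil3\log(10n)/\alpha\rceil$. The hypothesis on $W$ gives $rW\le\sigma^2/10^4$.

Draw the Byzantine set $\mathsf{bad}_t$ uniformly and independently in each window of $W$ iterations.

**The modified construction.** A codeword now encodes the whole past. Index the codewords of iteration $t$ by histories $(M_1,\dots,M_t)$. The decoder has one term for each history, built from its last message, with the quorum $Q$ replaced by $1$. The trigger of that term sums over the codewords of that history and of all its extensions.

Correspondingly, the erasing oracle uses

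$$h_{1,t}(x)=\sum_{t'<t}\psi_{t',t}(x)\sum_j\theta_{t',j}\langle\xi_{t',j},x\rangle,\qquad\psi_{t',t}(x)=S\Big(2\sum_{t'\le t''<t}\ \sum_{j\in\mathsf{bad}_{t''}}S\big(2\langle\xi_{t'',j},x\rangle/\kappa\big)\Big).$$

We also replace $[\mu(x)]_d$ by $1$ in (3.1). This adds an error $\lesssim\bar\theta^2$ to Lemma 3.4(b), because $\mu=1+O(y_1^2)$ when $K=1$ and $|y_1|\le1$ (Appendix A).

Most of the proof is unaffected:

- Lemma 3.3 holds because its proof allows the script to depend on anything.
- In Lemma 4.1, the logarithm of the number of codewords is still $\lesssim d^{0.9}$. Each of the at most $144/\kappa^2$ active codewords now affects at most $T\le n$ terms.
- The first two facts in Lemma 4.2 hold after conditioning on the sets $\mathsf{bad}_t$. The third is not needed, since the surviving triggers are exactly the $\psi_{t',t}$.

It remains to prove (3.3), where the sum in (3.2) now covers the iterations with $\psi_{t',t}(x)<1$.

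**The queries reveal almost nothing about identities.** Condition on the sets $\mathsf{bad}_t$. The algorithm sees only the vectors $g_{t,i}=\xi_{t,i}+\theta_{t,i}v_1$. Each $\theta_{t,i}$ is a function of $v_1$ and the earlier $g$'s.

Let $L_v$ be the likelihood ratio of the $g$'s given $v_1=v$, relative to i.i.d. $\mathcal N(0,\mathbf I/d)$ vectors. Write $\theta$ and $\theta'$ for the coefficients under $v$ and $v'$. Then $L_vL_{v'}$ equals the likelihood ratio for the drifts $\theta_{t,i}v+\theta'_{t,i}v'$, multiplied by $\exp\big(d\langle v,v'\rangle\sum\theta_{t,i}\theta'_{t,i}\big)$. The first factor has mean one under the i.i.d. law. So, for independent $v,v'\sim\mathcal N(0,\mathbf I/d)$, the $\chi^2$-divergence from that law is at most

$$\mathbb E\exp\big(nd\bar\theta^2|\langle v,v'\rangle|\big)-1=O(nd^{-0.48}).$$

Up to total variation distance $d^{-0.2}$, the $g$'s and the queries are therefore independent of the sets $\mathsf{bad}_t$.

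**Few replies escape cancellation.** Fix a query $x$ with $\|x\|^2\le8$. Call an earlier reply *heavy* if $|\langle g_{t',j},x\rangle|\ge1.5\kappa$. Since $\|g_{t',j}-\xi_{t',j}\|\le2\bar\theta$, a heavy reply has $|\langle\xi_{t',j},x\rangle|\ge\kappa$. Every other reply has $|\langle\xi_{t',j},x\rangle|<2\kappa$.

List the (worker, window) pairs that have a heavy reply, ordered by their latest heavy reply, most recent first. If there are fewer than $r$ pairs, there are at most $rW$ heavy replies in total.

Otherwise, under independence, one of the first $r$ pairs is Byzantine except with probability $(1-\alpha)^r$. Its latest heavy reply makes $\psi_{t',t}(x)=1$ for that iteration and all earlier ones. Every later heavy reply belongs to one of the first $r$ pairs.

Thus, outside an event of probability $0.001$, every such query leaves at most $rW$ heavy replies uncancelled. The sum in (3.2) is then at most $4\sqrt{rW}+2\kappa n\le0.08\sigma$. The proof concludes as in Section 4. ∎

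## 6 Conclusion

In high dimension, Byzantine workers limit the speedup for finding local minima to about $1/\alpha$, and random committees attain this limit.

The result has limits. Our bounds do not match when $\alpha+\frac1m\ll\varepsilon^{1.5}$. Without smooth sample losses the lower bound still holds, but we do not claim that it is tight. It does not cover oracles that evaluate one sample at several points. Finally, the required dimension is a large polynomial, and the hard objective has an exponentially long description. Whether natural objectives admit similar attacks is open.

# Appendix

## A Missing Proof for Section 3

*Proof of Lemma 3.1.* Fix a smooth non-increasing function $\chi$ that equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. Let $A(\omega)=1-\chi(\omega-1)$, which is $0$ for $\omega\le4$ and $1$ for $\omega\ge5$. Put $C_\chi=8\max\{\|\chi'\|_\infty,\|\chi''\|_\infty\}$ and $\Lambda=2C_\chi+4$.

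Fix a smooth non-decreasing function $U$ such that:

- $U=0$ on $(-\infty,1]$, $U'=\Lambda$ on $[2,5]$, and $U'=0$ on $[6,\infty)$;
- $U''\ge\Lambda$ at every point of $[1,2]$ where $\frac12\le U'\le\frac\Lambda2$.

Write $\omega_k=\frac12y_k^2$ and $\rho_k=\frac12\|P_kx\|^2=\frac12\|x\|^2-\sum_{l<k}\omega_l$, and interpret $A(\omega_0)$ as $1$. For a constant $C_0\ge1$ chosen below, let $\chi_0(x)=\chi(\|x\|^2/(C_0K))$ and $R_0=2\sqrt{C_0K}$. Define

$$\Phi=\sum_{k=1}^K\big(U(\omega_k)+2A(\omega_{k-1})\chi(\rho_k)\,\omega_k\big),\qquad f_0=\tfrac12\|x\|^2-\chi_0\Phi,\qquad G_k=2\chi_0A(\omega_{k-1})\chi(\rho_k).$$

Part (b) is immediate.

*Part (a).* Given $x$, let $k-1$ be the largest index with $\omega_{k-1}>4$, or let $k=1$ if there is none. For $j\ne k$, the term $A(\omega_{j-1})\chi(\rho_j)\omega_j$ vanishes at $x$ together with all its derivatives. Indeed, $\omega_{j-1}\le4$ if $j>k$, and $\rho_j>4$ if $j<k$.

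The remaining gated term has bounded derivatives, as does each $G_j$. The sum $\sum_jU(\omega_j)$ is separable in orthonormal coordinates. Therefore $0\le\Phi\le O(K)$, $\|\nabla\Phi\|=O(\sqrt K)$, and the next two derivatives of $\Phi$ are $O(1)$. The $p$-th derivative of $\chi_0$ is $O(K^{-p/2})$. The product rule now gives (a).

It also gives $\|\nabla(\chi_0\Phi)\|\le C'\sqrt K$, with $C'$ independent of $C_0$. Take $C_0=(C'+1)^2$. Then $\|\nabla f_0(x)\|\ge1$ whenever $\|x\|^2\ge C_0K$.

*Part (c).* View $f_0$ as a function of the variables $\frac12\|x\|^2,y_1,\dots,y_K$, and let $\mu,\lambda_1^0,\dots,\lambda_K^0$ be its partial derivatives. Their size bounds, and the case $\|x\|\ge R_0$, follow directly.

Suppose $|y_l|\le1$ for all $l\ge k$. Then the terms $U(\omega_l)$ with $l\ge k$ vanish locally, and so do the gated terms with index above $k$. The gated terms with index below $k$ do not involve $y_k,\dots,y_K$. Only the $k$-th gated term remains, and it gives $\lambda_k^0=-G_ky_k$.

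For $K=1$ and $|y_1|\le1$, the same formula gives $\mu=1+O(y_1^2)$, as used in Section 5.

*Part (d).* Suppose $\|\nabla f_0(x)\|\le\frac14$. Then $\|x\|^2<C_0K$, so $\chi_0=1$ near $x$, and by hypothesis $|y_K|\le1$. Define $k\le K$ as in part (a).

If $k\ge2$ and $\omega_{k-1}\le5$, then the derivative along $u_{k-1}$ is $y_{k-1}$ times a factor that is at most $1-\Lambda$. This contradicts the gradient bound. So $A(\omega_{k-1})=1$ near $x$.

Put $\beta=-2\omega_k\chi'(\rho_k)\in[0,C_\chi]$. For $l\ge k$, the derivative along $u_l$ is $q_ly_l$, where

$$q_k=1+\beta-U'(\omega_k)-2\chi(\rho_k),\qquad q_l=1+\beta-U'(\omega_l)\quad(l>k).$$

On the orthogonal complement of all the $u_l$, the gradient is $1+\beta$ times the corresponding component of $x$.

First suppose that $\omega_l>1$ for some $l>k$. Then $|q_l|\le\frac14$, so $U'(\omega_l)\in[\frac12,\frac\Lambda2]$. Since $\omega_l\le4$, this forces $\omega_l\le2$ and $U''(\omega_l)\ge\Lambda$. The second derivative along $u_l$ is

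$$q_l-y_l^2\big(U''(\omega_l)+2\omega_k\chi''(\rho_k)\big)\le\tfrac14-2(\Lambda-C_\chi)\le-1.$$

Otherwise $q_l\ge1$ for all $l>k$. Then $\|P_kx-y_ku_k\|\le\frac14$, and so $\rho_k\le\omega_k+\frac1{32}$. We cannot have $\omega_k\in[2,4]$, since then $q_k\le-1$ and $|y_k|\ge2$. Hence $\rho_k<3$ and $q_k=-1-U'(\omega_k)\le-1$. This forces $|y_k|\le\frac14$, and the second derivative along $u_k$ equals $-1$. □

## B The Upper Bounds

Let $\delta=\sqrt\varepsilon$, and let $\iota$ be a large constant times $\log(d(2+\Delta)/(\varepsilon p))$. Choose a small constant $c_2$ and then a large constant $C_2$. Set

$$N=\lceil C_2\iota/\delta\rceil,\qquad R=c_2/N,\qquad B=\big\lceil C_2\iota^2/(\delta R^2)\big\rceil=\widetilde\Theta(\varepsilon^{-1.5}).$$

A *batch* $\hat\nabla(x)$ is the average of $B$ fresh replies from the committee. It takes $\lceil B/b\rceil$ iterations.

We use Pinelis' inequality [16]: if $X_j$ are martingale differences in $\mathbb R^d$ and $\|X_j\|\le a_j$ for constants $a_j$, then $\|\sum_jX_j\|^2\le2\log(2/q)\sum_ja_j^2$ with probability at least $1-q$. Our choice of $\iota$ allows a union bound over all uses.

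In particular, $N$ honest batches estimate a gradient to within $10^{-5}\varepsilon$. Sections B.1 and B.2 assume an honest committee, and their bounds hold with high probability.

### B.1 Reaching a Small Gradient

$\texttt{Descend}(x_0)$ is the transported momentum method of [9]. Let $g_0$ be the average of $N$ batches at $x_0$. While $\|g_t\|>\varepsilon/2$, set

$$x_{t+1}=x_t-\frac\varepsilon8\cdot\frac{g_t}{\|g_t\|},\qquad\tilde x_t=x_t+\frac{x_{t+1}-x_t}{\delta},\qquad g_{t+1}=(1-\delta)g_t+\delta\hat\nabla(\tilde x_t).$$

Since $x_{t+1}=(1-\delta)x_t+\delta\tilde x_t$, the Lipschitz Hessian gives

$$\|(1-\delta)\nabla f(x_t)+\delta\nabla f(\tilde x_t)-\nabla f(x_{t+1})\|\le\tfrac\delta2\|\tilde x_t-x_t\|^2=\frac{\delta\varepsilon}{128}.$$

Unrolling the recursion,

$$\|g_t-\nabla f(x_t)\|\le10^{-5}\varepsilon+\frac{\varepsilon}{128}+O\big(\sqrt{\iota\delta/B}\big)\le\frac\varepsilon8 .$$

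So each step lowers $f$ by at least $\frac\varepsilon8\cdot\frac{3\varepsilon}8-\frac{\varepsilon^2}{128}\ge\frac{\varepsilon^2}{32}$. The final point has gradient norm at most $\varepsilon$.

### B.2 Finding Negative Curvature

$\texttt{Search}(x)$ is a noisy power method, in the spirit of [3, 20]. Draw $w_0$ uniformly from the sphere of radius $c_2\sqrt\delta R$. For at most $N$ steps, set

$$w_{t+1}=(1-\tfrac\delta4)w_t-\tfrac12\big(\hat\nabla(x+w_t)-\hat\nabla(x)\big).$$

Return $w_t/\|w_t\|$ as soon as $\|w_t\|>R$. If this never happens, return nothing.

**Lemma B.1.** *Let $\mathbf H=\nabla^2f(x)$. With high probability, any returned vector $v$ has $v^\top\mathbf Hv\le-\delta/8$. If $\lambda_{\min}(\mathbf H)\le-\delta$, then a vector is returned with probability at least $0.4$.*

*Proof.* Let $\mathbf M=(1-\frac\delta4)\mathbf I-\frac12\mathbf H\succ0$. Until the search stops, $w_{t+1}=\mathbf Mw_t+e_t+\zeta_t$, where $\|e_t\|\le R^2/4$ and $\zeta_t$ is the batch noise.

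Let $\mathbf D$ equal $(\mathbf H+\delta\mathbf I)^{1/2}$ on the eigenspaces of $\mathbf H$ with eigenvalue at least $-\delta/4$, and zero on the others. Writing such an eigenvalue as $s-\delta/2$, we get

$$\|\mathbf D\mathbf M^k\|^2\le\sup_{s\in[\delta/4,\,3/2]}3se^{-ks}=O\Big(\frac{e^{-k\delta/8}}{k+1}\Big).$$

Unrolling the recursion, up to and including the stopping time,

$$\|\mathbf Dw_t\|\le O\big(\|w_0\|+R^2/\sqrt\delta+\iota/\sqrt B\big)\le\sqrt{\delta/8}\,R.$$

Every $w$ satisfies $w^\top\mathbf Hw\le-\frac\delta4\|w\|^2+\|\mathbf Dw\|^2$. This proves the first claim.

For the second claim we use the coupling of [14]. Let $\gamma=\|\mathbf M\|\ge1+\delta/4$, with eigenvector $\mathbf e$. Run a second search with the same samples, starting from the reflection of $w_0$ across $\mathbf e^\perp$. Let $\phi_t$ be the difference of the two iterates. Then $\phi_0$ is parallel to $\mathbf e$, and $\|\phi_0\|\ge\|w_0\|/(10\sqrt d)$ with probability at least $0.9$.

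While both searches continue, $\phi_{t+1}-\mathbf M\phi_t$ has two parts. One has norm at most $\frac R2\|\phi_t\|$. The other is an average of $B$ martingale differences, each of norm at most $\|\phi_t\|$, because the samples are smooth.

Stop these martingales if $\|\phi_t\|$ ever exceeds $2\gamma^t\|\phi_0\|$. Pinelis' inequality and induction on $t\le N$ give

$$\|\phi_t-\gamma^t\phi_0\|\le\big(NR+O(\sqrt{N\iota/B})\big)\gamma^t\|\phi_0\|\le\tfrac12\gamma^t\|\phi_0\|.$$

If neither search returned, we would have $2R\ge\|\phi_N\|\ge\frac12\gamma^N\|\phi_0\|>2R$. So one of them returns with probability at least $0.8$. The two searches have the same distribution, which proves the claim. □

Suppose $v^\top\mathbf Hv\le-\delta/12$ and the gradient is known to within $3\cdot10^{-5}\varepsilon$. With $s=\delta/8$, Line 5 of Algorithm 1 then changes $f$ by at most

$$3\cdot10^{-5}\varepsilon s-\frac{\delta s^2}{24}+\frac{s^3}6=-\Omega(\varepsilon^{1.5}).\tag{B.1}$$

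### B.3 Proof of Theorem 2.3

With an honest committee, $f$ decreases at every move. So Algorithm 1 makes $O(\Delta/\varepsilon^2)$ descent steps and $O(\Delta/\varepsilon^{1.5})$ passes through its loop. With high probability it outputs a point satisfying (1.1), after $\widetilde O(\Delta/\varepsilon^2)$ batches. Since $1/b=O(\alpha+\frac1m)$, this is the claimed number of iterations. We stop any run that exceeds it.

A committee is honest with probability at least $1-\alpha b\ge0.51$. Run the algorithm with accuracy $\varepsilon/100$ on $O(\iota)$ independent committees. With high probability, some output is an $(\varepsilon/100)$-approximate local minimum.

To test a candidate, draw a fresh committee. Accept if its gradient estimate has norm at most $\varepsilon/2$ and twenty searches at accuracy $\varepsilon$ all return nothing. By Lemma B.1, an honest committee accepts an $(\varepsilon/100)$-approximate local minimum with probability at least $0.999$. It rejects a point violating (1.1) with the same probability.

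In either case the test is correct with probability at least $0.505$. Output any candidate accepted by a majority of $O(\iota)$ tests. ∎

### B.4 Proof of Theorem 2.4(b)

One gradient estimate or one search uses $O(N)$ batches. It therefore takes at most $W_0=\widetilde O(\alpha\varepsilon^{-2}+\varepsilon^{-1/2})$ iterations. Schedule each such call inside a single window, with a fresh committee. This at most doubles the time. Given the past, each committee is honest with probability at least $0.51$.

To estimate a gradient reliably, take $O(\iota)$ estimates and choose one that is within $2\cdot10^{-5}\varepsilon$ of a majority of them. Its error is at most $3\cdot10^{-5}\varepsilon$ with high probability. If its norm exceeds $\varepsilon/2$, step a distance $\varepsilon/8$ against it, which lowers $f$ by $\Omega(\varepsilon^2)$.

Otherwise, run $O(\iota)$ searches. For each returned $v$, reliable gradients at $x$ and $x+\frac{\delta}{100}v$ estimate $v^\top\mathbf Hv$ to within $0.011\delta$. Accept $v$ if this estimate is at most $-0.11\delta$.

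Every direction returned by an honest committee is accepted, and every accepted direction gives the decrease (B.1). If none is accepted, Lemma B.1 shows that $x$ satisfies (1.1) with high probability. The method makes $\widetilde O(\Delta/\varepsilon^2)$ calls, each taking $\widetilde O(\varepsilon^{-2})$ iterations. ∎

## References

[1] D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. *NeurIPS*, 2018.

[2] Z. Allen-Zhu, F. Ebrahimian, J. Li, D. Alistarh. Byzantine-resilient non-convex stochastic gradient descent. *ICLR*, 2021.

[3] Z. Allen-Zhu, Y. Li. Neon2: Finding local minima via first-order oracles. *NeurIPS*, 2018.

[4] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.

[5] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

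[6] G. Baruch, M. Baruch, Y. Goldberg. A little is enough: Circumventing defenses for distributed learning. *NeurIPS*, 2019.

[7] C. Cachin. An information-theoretic model for steganography. *Information Hiding*, 1998.

[8] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[9] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

[10] R. Dorfman, N. Yehya, K. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. *ICML*, 2024.

[11] S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[13] C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.

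[14] C. Jin, P. Netrapalli, R. Ge, S. Kakade, M. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *Journal of the ACM*, 2021.

[15] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.

[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

[17] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. *ALT*, 2025.

[18] Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.

[19] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[20] Y. Xu, R. Jin, T. Yang. First-order stochastic algorithms for escaping from saddle points in almost linear time. *NeurIPS*, 2018.

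[21] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*, 2018.

[22] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Defending against saddle point attack in Byzantine-robust distributed learning. *ICML*, 2019.
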